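# Identifying two piecewise linear additive value functions from anonymous answers: a short proof and the exact exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two decision-makers answer the same indifference queries, exactly but anonymously. Each follows an additive value function on at least two criteria, with strictly increasing piecewise linear marginals and known breakpoints. Auriau, Belahcène, Malherbe, Mousseau and Pirlot state that finitely many queries identify both functions. We give a short proof, with two rounds of queries, that never has to attribute an answer to its author. On bounded scales the statement needs one exception, for an explicit family of pairs of measure zero. Our procedure identifies every pair outside this family, and we show that no procedure can identify a pair inside it. If the marginals are prolonged linearly to scales unbounded above, there is no exception.

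## 1 Introduction

An additive value function scores an alternative $x=(x_1,\dots,x_n)$ by a sum $\sum_i u_i(x_i)$ of marginal values. We call it a *UTA model* when the marginals are continuous, strictly increasing and piecewise linear, with breakpoints fixed in advance. Such a model can be elicited by indifference queries: a decision-maker (DM) is shown a loss on one criterion and names the gain on a second criterion that makes up for it.

Auriau et al. [1] put each query to two DMs and receive the two answers unsigned. Their Theorem 1 states that finitely many queries suffice to recover both models. Their scales are bounded, and a DM who cannot be compensated answers "None". In that setting the statement cannot hold for every pair of DMs.

**Example 1.** Two job seekers compare offers on salary and annual leave. Salary has breakpoints at 30, 40, 60 and 70 k€. Leave ranges from 20 to 30 days, and both DMs value it linearly with slope 1. Their salary slopes are $(2,1,1)$ and $(1,1,2)$. The whole leave scale is worth 10, while the middle salary interval is worth 20, so no indifference involves both outer salary intervals. Two DMs with salary slopes $(2,1,2)$ and $(1,1,1)$ would therefore give the same anonymous answers to every query.

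We call a pair *exceptional* when it has this shape. The DMs agree on all criteria but one, and on that one they disagree on both sides of an interval of agreement that is worth at least as much as each other scale (Definition 1). We prove the theorem of [1] for all other pairs, which are exactly the pairs for which it is true.

**Theorem 1.** *Consider two UTA models on $n\ge2$ criteria, with at most $L$ linear pieces per criterion, that answer indifference queries exactly and anonymously.*

*(a) On bounded scales, a single procedure identifies every non-exceptional pair, using fewer than $\frac32n^2L^2$ queries asked in two rounds.*

*(b) On bounded scales, every exceptional pair answers all queries exactly as some other pair does, so no procedure can identify it. The procedure of (a) detects this case.*

*(c) If the last linear piece of every marginal is prolonged to $+\infty$, the same procedure identifies every pair.*

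The idea is to test one model at a time. A model is kept as long as its own answer to each query is one of the two answers received.

- The first round compares linear pieces of different criteria and leaves finitely many models.
- The second round asks about intervals that join two pieces of the same criterion.
- Each remaining model defines a finite set of points in the plane. Unless the pair is exceptional, these points lie on a horizontal or a vertical line, which means that the model belongs to one of the DMs.

Section 2 discusses earlier work and Section 3 fixes the notation. The two rounds are described in Section 4, and the argument in the plane is in Section 5. Section 6 assembles the procedure and proves Theorem 1.

## 2 Background and Related Work

The theory of additive value functions, and their assessment through indifference judgments, is presented in [4, 5]. The piecewise linear form comes from the UTA method of Jacquet-Lagrèze and Siskos [3]. The problem of learning several such models from pooled preference statements is studied in [2].

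The closest work is [1], which introduced the problem and contains the only earlier argument we know. It determines the slopes interval by interval. Two adaptive query patterns, each with several cases, produce equations in which binary unknowns record who gave which answer. Two propagation patterns then solve the resulting systems.

These propagation patterns require certain slope ratios to differ between the DMs [1, Sections 5.1 and 5.2]. The general procedure of [1] does not ensure this, and in Example 1 neither pattern can pass the middle salary interval. By Theorem 1, failure of those conditions prevents identification only for exceptional pairs.

Our queries derive from those of [1]. The first round uses two of their single-rectangle queries, and the second extends their neighboring-rectangles query to pieces that need not be adjacent. We dispense with the branching and the search loop inside the patterns, the systems in binary unknowns, and the induction over intervals and criteria. In exchange, we ask quadratically many queries, whereas [1] runs linearly many patterns once initialized. Our list of models can also be exponentially long, and we make no claim on running time.

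Unlabeled answers also arise in mixtures of linear regressions. Yin et al. [8] link two measurements by also measuring their sum, and Krishnamurthy et al. [6] use sums and differences. Our second round rests on the same principle. Discarding the hypotheses that contradict an observation is the classical method of candidate elimination [7]. The fact about points and lines in Section 6.1 is folklore. No result of these works is used in our proofs.

## 3 Problem setting

Criterion $i\in\{1,\dots,n\}$ has the scale $\mathcal X_i=[x_{i,0},x_{i,L_i}]$, with known breakpoints $x_{i,0}<\dots<x_{i,L_i}$ and $L_i\le L$. Unbounded scales are considered only in Section 6.3.

A *segment* is an interval between consecutive breakpoints of a criterion. The *gap* of two distinct segments of the same criterion is the closed interval lying between them. It is a single point if they are adjacent, and a union of segments otherwise.

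The *worth* of an interval $K=[y,z]\subseteq\mathcal X_i$ under a model $u$ is
$$u(K)=u_i(z)-u_i(y).$$
Models that differ by a positive factor and an additive constant represent the same preferences, and we count them as one. *Scaling* a model means choosing the factor. Scaled models *agree* on a segment if they have the same slope there. They agree on a gap or a scale if they agree on all its segments.

The models of the two DMs are denoted by $\alpha$ and $\beta$, and they may be equal. A query $(j:q_j,\ i:q_i)\sim(j:p_j,\ i:\,?)$, with $i\neq j$, asks for the value $p\in\mathcal X_i$ such that
$$u_j(q_j)+u_i(q_i)=u_j(p_j)+u_i(p).$$
The answer of a model $u$ is this value if it exists, and None otherwise. The Eliciter receives the unordered pair of the answers of $\alpha$ and $\beta$. She has *identified* $\{\alpha,\beta\}$ when no other unordered pair of models fits the answers received.

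Our procedure uses one form of query. For an interval $K=[y,z]\subseteq\mathcal X_j$ and a segment $t=[t^-,t^+]$ of another criterion $i$, let
$$\mathcal Q(K,t):\qquad (j:z,\ i:t^-)\sim(j:y,\ i:\,?).$$
A model $u$ answers it with the point $p\ge t^-$ of $\mathcal X_i$, if there is one, such that
$$u([t^-,p])=u(K). \tag{1}$$

A model *passes* a query if its answer is one of the two answers received. The Eliciter can check this for any given model, and $\alpha$ and $\beta$ pass every query.

**Definition 1.** The pair $\{\alpha,\beta\}$ is *exceptional* if, for suitable scalings, some criterion $j$ has two segments $s,s'$, with gap $G$, such that:

- (i) $\alpha$ and $\beta$ agree on $G$ and on every scale $\mathcal X_i$ with $i\ne j$;
- (ii) they agree neither on $s$ nor on $s'$;
- (iii) $\alpha(G)\ge\alpha(\mathcal X_i)$ for every $i\neq j$.

By (iii), $G$ contains a segment, so no pair is exceptional when $L\le2$. By (i), an exceptional pair satisfies a nontrivial equation between slope ratios, so these pairs form a set of measure zero.

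**Example 2** (Ex. 1 cont.). The pair of Example 1 is exceptional, with $G=[40,60]$. From now on, let leave range from 20 to 50 days, still with slope 1. That scale is then worth 30, and the pair is no longer exceptional.

## 4 Play Patterns

### 4.1 Obtaining a finite list of candidates

**Round 1.** Ask $\mathcal Q(s,t)$ for every ordered pair of segments $s,t$ on different criteria.

A *candidate* is a model that passes all these queries.

**Lemma 1.** *If $v$ is a candidate and $s,t$ are segments on different criteria, then*
$$\frac{v(s)}{v(t)}\in\left\{\frac{\alpha(s)}{\alpha(t)},\ \frac{\beta(s)}{\beta(t)}\right\}.$$
*There are finitely many candidates, and the Eliciter can list them.*

*Proof.* By symmetry, assume that $f=v(s)/v(t)\le1$. By (1), $v$ answers $\mathcal Q(s,t)$ with the point $t^-+f\,(t^+-t^-)$ of $t$. Some DM $\kappa\in\{\alpha,\beta\}$ gave this answer, so $\kappa(s)=f\,\kappa(t)$.

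In particular, each such ratio belongs to a finite set that can be read from the answers. Fix a segment $r$ and scale $v$ so that $v(r)=1$. Every $v(s)$ is then one such ratio or, if $s$ is on the criterion of $r$, a product of two. This gives a finite list of models, and the candidates are those on the list that pass Round 1. ∎

**Example 3** (Ex. 2 cont.). Compared with leave, the three salary segments receive the answers $\{30,40\}$, $\{40,40\}$ and $\{30,40\}$. Round 1 leaves four candidates, with salary slopes $(2,1,1)$, $(1,1,2)$, $(2,1,2)$ and $(1,1,1)$.

### 4.2 Obtaining preference information across a gap

For a gap $G=[y,z]$, put $G^\varepsilon=[y-\varepsilon,z+\varepsilon]$. A *ruler* of criterion $i$ is either its first segment $r_i$ or its whole scale $\mathcal X_i$.

Choose $\varepsilon>0$, smaller than the length of every segment, such that
$$v(G)<v(I)\ \Longrightarrow\ v(G^\varepsilon)<v(I) \tag{2}$$
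for every candidate $v$, every gap $G$ and every ruler $I$. Only finitely many strict inequalities have to be preserved, so every small enough $\varepsilon$ will do.

**Round 2.** Ask $\mathcal Q(G^\varepsilon,r_i)$ for every gap $G$ and every criterion $i$ other than that of $G$.

A *survivor* is a candidate that also passes these queries.

**Lemma 2.** *Let $v$ be a survivor, $G$ a gap, and $I$ a ruler of another criterion $i$. Suppose that $\alpha$, $\beta$ and $v$, as scaled, agree on $I$. If $v(G)<v(I)$, then $v(G^\varepsilon)$ equals $\alpha(G^\varepsilon)$ or $\beta(G^\varepsilon)$.*

*Proof.* By (2), $v$ answers $\mathcal Q(G^\varepsilon,r_i)$ with a point $p\in I$. Some DM $\kappa$ gave this answer, so
$$\kappa(G^\varepsilon)=\kappa([x_{i,0},p])=v([x_{i,0},p])=v(G^\varepsilon).\qquad ∎$$

**Example 4** (Ex. 3 cont.). Take $\varepsilon=1$ and $G^\varepsilon=[39,61]$. Both DMs answer 43 days. The candidates $(2,1,2)$ and $(1,1,1)$ would answer 44 and 42, so only the two true models survive.

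## 5 Propagating Agreement

Fix a survivor $v$, and attach to each segment $s$ the point
$$P(s)=\left(\frac{\alpha(s)}{v(s)},\ \frac{\beta(s)}{v(s)}\right).$$
Its coordinates are the slopes of the two DMs on $s$, divided by the slope of $v$.

Two segments *clash* if their points differ in both coordinates. This does not depend on the scalings. In these terms, Lemma 1 says that
$$\text{segments on different criteria never clash.} \tag{3}$$

A clash between $s$ and $s'$ is *tight* if no segment in their gap clashes with either of them. If there is any clash, one with the fewest segments in its gap is tight.

**Lemma 3.** *Let $s,s'$ be a tight clash on criterion $j$, with gap $G$. Then $\alpha$ and $\beta$ can be scaled to agree with $v$ on $G$ and on all scales other than $\mathcal X_j$. With these scalings, $s,s',G$ satisfy Definition 1.*

*Proof.* Let $r$ be the first segment of a criterion other than $j$. Scale $\alpha$ and $\beta$ so that $P(r)=(1,1)$. By (3), each of $P(s)$ and $P(s')$ has a coordinate equal to 1. Since $s$ and $s'$ clash, we may name them so that
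$$P(s)=(1,b),\qquad P(s')=(a,1),\qquad a\ne1,\quad b\neq1 .$$

A segment that clashes with neither $s$ nor $s'$ must have the point $(1,1)$ or the point $(a,b)$. This applies to the segments in $G$, by tightness, and to the segments outside criterion $j$, by (3). Note that $(1,1)$ and $(a,b)$ differ in both coordinates.

The segments in $G$ do not clash with $r$, so they all have the point $(1,1)$. Hence
$$\begin{aligned}
\alpha(G^\varepsilon)-v(G^\varepsilon)&=(a-1)\,v(G^\varepsilon\cap s')\neq0,\\
\beta(G^\varepsilon)-v(G^\varepsilon)&=(b-1)\,v(G^\varepsilon\cap s)\neq0 .
\end{aligned}$$
By Lemma 2, every ruler $I$ outside criterion $j$ on which the three models agree therefore satisfies
$$v(G)\ge v(I). \tag{4}$$

Taking $I=r$ gives $v(G)>0$, so $G$ contains a segment. This segment has the point $(1,1)$ and, by (3), clashes with no segment outside criterion $j$. All those segments therefore have the point $(1,1)$ too.

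This proves the stated agreement, and with it (i). Condition (ii) holds because $a,b\ne1$. Finally, (4) now applies to $I=\mathcal X_i$ for every $i\ne j$, which gives (iii). ∎

## 6 General Elicitation Procedure

> **Algorithm 1.**
> 1. Ask Round 1 and list the candidates.
> 2. Choose $\varepsilon$ as in Section 4.2, ask Round 2, and keep the survivors.
> 3. If there are two survivors, return them. If there is one, return it for both DMs. If there are more, report that the pair is exceptional.

Round 1 has at most $n(n-1)L^2$ queries, and Round 2 has at most $n(n-1)\binom L2$. The total is less than $\frac32n^2L^2$.

### 6.1 Non-exceptional pairs

*Proof of Theorem 1(a).* Let $\{\alpha,\beta\}$ be non-exceptional and let $v$ be a survivor. By Lemma 3 there is no clash, so any two of the points $P(s)$ share a coordinate.

It follows that one coordinate is constant. Indeed, suppose that two points have different first coordinates. They then have the same second coordinate. Any other point differs from at least one of them in the first coordinate, so it has that second coordinate too.

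If the first coordinate is constant, then $v$ is the model $\alpha$. If the second is constant, then $v$ is the model $\beta$. Since $\alpha$ and $\beta$ do survive, they are the only survivors, and Algorithm 1 returns them. ∎

### 6.2 Exceptional pairs

*Proof of Theorem 1(b).* Take $j,s,s',G$ and the scalings from Definition 1. Form $\alpha'$ and $\beta'$ from $\alpha$ and $\beta$ by exchanging their slopes on the part of $\mathcal X_j$ above $G$. All four models agree outside criterion $j$. The model $\alpha'$ differs from $\alpha$ on one of $s,s'$ and from $\beta$ on the other. Thus $\alpha$, $\beta$ and $\alpha'$ are three distinct models.

Consider two alternatives that differ on at most two criteria, and let $K$ be the interval between their values on criterion $j$. If $K$ extends beyond $G$ on both sides, then by (iii) it is worth more than each other scale under all four models, and none of them is indifferent. Otherwise, on $K$, the models $(\alpha',\beta')$ have the slopes of $(\alpha,\beta)$ or those of $(\beta,\alpha)$.

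In both cases, the pairs $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ have the same number of members who are indifferent between the two alternatives. The number of times a given value is received in answer to a query is a number of this kind, and the remaining answers are None. So the two pairs answer every query alike.

In particular $\alpha'$ is a third survivor, and Algorithm 1 reports the exception. ∎

Algorithm 1 is thus correct on every pair. Its output depends only on the answers, so when it returns a pair, no other pair fits them.

### 6.3 Unbounded scales

*Proof of Theorem 1(c).* Let $\mathcal X_i=[x_{i,0},+\infty)$, with the last slope continued beyond $x_{i,L_i}$. Keep the same bounded segments and put $u(\mathcal X_i)=+\infty$. Models that agree on all segments of a criterion also have the same slope on the continuation, so the proofs of Lemmas 1–3 apply unchanged. Condition (iii) can no longer hold. Hence no survivor has a clash, and the argument of Section 6.1 applies to every pair. ∎

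## Conclusion

Two UTA models can be recovered from anonymous answers by discarding every model whose answer is ever missing from those received. Two rounds of queries suffice whenever recovery is possible. The only obstruction is an interval of agreement that no other criterion can outweigh, and it disappears on unbounded scales.

Lemmas 1 and 2 carry over to any number of DMs, but the argument of Section 5 relies on the points having two coordinates. We leave open the description of the exceptional families for three or more DMs.

## Appendix A. The survivors of an exceptional pair

This appendix is not needed for Theorem 1. It shows that, even for an exceptional pair, no further query could eliminate a survivor.

**Proposition 1.** *If $\{\alpha,\beta\}$ is exceptional, every survivor belongs to a pair that answers all queries as $\{\alpha,\beta\}$ does.*

*Proof.* Take $j$ and the scalings from Definition 1. Let $s_1,\dots,s_m$ be the segments of criterion $j$ on which $\alpha$ and $\beta$ disagree, in increasing order. Call the gap of $s_k$ and $s_{k+1}$ *wide* if it satisfies (iii).

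Let $v$ be a survivor other than $\alpha$ and $\beta$. By the argument of Section 6.1 it has a clash, hence a tight one, on some criterion $j'$. By Lemma 3, the ratio $\alpha(t)/\beta(t)$ is constant over the segments $t$ outside criterion $j'$. By Definition 1 it is not constant on criterion $j$, so $j'=j$. We may therefore scale $v$ to agree with $\alpha$ and $\beta$ outside criterion $j$.

By Lemma 1, $v$ has the slope of $\alpha$ or of $\beta$ on each segment of criterion $j$. Suppose that it follows different DMs on $s_k$ and $s_{k+1}$. These segments then clash, and the clash is tight because all segments between them have the point $(1,1)$. By Lemma 3, their gap is wide.

Thus $v$ switches between $\alpha$ and $\beta$ only at wide gaps. Perform the exchange of Section 6.2 at each gap where it switches. Every exchange preserves the answers to all queries, the segments $s_k$ and the wide gaps, and the resulting pair contains $v$. ∎
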